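# Minimax estimation of the inter-pulse interval density from an unsegmented recording with unknown pulse shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single recording of length $T$ contains copies of an unknown pulse, placed at the points of a stationary renewal process and buried in white noise of level $\sigma$. We wish to estimate the law of the time between consecutive pulses, although the noise may be too strong for any pulse to be detected. We show that second-order moments determine every non-degenerate interval law with finite mean when a known number bounds the pulse duration from above and the intervals from below. An arbitrarily small overlap can destroy this property. We then find the minimax risk. Suppose that the intervals are bounded and exceed the pulse duration by a fixed margin, and that their density lies in a sufficiently large Sobolev ball of order $\beta>0$. Suppose also that the Fourier transform of the pulse decays like $|\omega|^{-\alpha}$, $\alpha>1/2$, with zeros allowed. Uniformly in $T$ and in $\sigma$ bounded away from zero, the minimax mean integrated squared error is of order $\min\{1,(\sigma^4/T)^{2\beta/(2\beta+4\alpha+1)}\}$. The lower bound holds even when the pulse is known. The upper bound is attained by minimizing a nonconvex cost built on an averaged periodogram, and it is unaffected by unknown band-limited interference of amplitude $O(\sigma)$.

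## I. Introduction

This paper concerns a blind inverse problem for a hidden point process. We observe one long recording
$$
dY(t)=\bigl(X(t)+v(t)\bigr)dt+\sigma\,dW(t),\qquad X(t)=\sum_{j\in\mathbb Z}s(t-\tau_j),\qquad t\in[0,T]. \tag{1}
$$
Here $s$ is an unknown pulse, $\{\tau_j\}$ is a stationary renewal process with interval density $f$, and $W$ is an independent Brownian motion. The function $v$ is an unknown deterministic interference. The parameter of interest is $f$. It is the distribution of beat-to-beat intervals in an ECG, and of inter-spike intervals in a neural recording.

Trigano, Isserles and Ritov [1] give this problem, at low signal-to-noise ratio and with an unknown pulse, as their motivation. They cut the recording into segments containing one pulse each, align the segments by minimizing a periodogram cost, and apply a kernel estimator to the estimated shifts. Their consistency theorem concerns the shifts within the segments, in a limit where the effective noise level vanishes. They leave rates to future work, and they point out that strong perturbations can ruin the segmentation. Castillo and Loubes [2] obtain rates for a plug-in estimator when each curve is observed with increasing precision. Bontemps and Gadat [3] obtain logarithmic bounds at a fixed noise level. All these results start from segmented data, and reliable segmentation is impossible when $\sigma$ is large [5, Proposition 1].

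Unsegmented data are studied in multi-target detection [4]–[7], where the parameter of interest is $s$. The moment methods there use third-order autocorrelations and need $T\gg\sigma^6$. Lan et al. [5] fit part of the spacing distribution numerically, together with the pulse, from three autocorrelations. Abraham et al. [6] relate the problem to multi-reference alignment, and Little et al. [7] prove error bounds for well-separated pulses whose Fourier transform has no zeros. The power spectrum of a renewal pulse train is classical [8]. We know of no earlier minimax result for $f$ in (1).

We prove that, for non-overlapping pulses, under the assumptions of Section II and for a large enough Sobolev ball, the minimax risk is of order
$$
\Theta(T,\sigma)=\min\Bigl\{1,\ (\sigma^4/T)^{\frac{2\beta}{2\beta+4\alpha+1}}\Bigr\},\qquad T>0,\quad \sigma\ge\sigma_0 . \tag{2}
$$
Uniformly consistent estimation is therefore possible exactly when $T/\sigma^4\to\infty$, and it requires no segmentation. Not knowing the pulse costs only a constant factor. The periodogram is enough: neither higher-order spectra nor the full likelihood can improve the rate.

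The upper bound rests on an orthogonality relation between the pulse and the interval law, which follows from the absence of overlap. This argument is akin to the convexity arguments for uniqueness in covariance extension [9]. For the lower bound we split the renewal process, in the spirit of [10], into independent pieces of length about $\sigma^2$. We expand the likelihood of a piece as is done for disordered pinning models [11], and we control a $\chi^2$ divergence through Jensen's inequality and a moment expansion, as in [12].

Section II gives the assumptions and the estimator. Section III contains the theorems. Section IV discusses their scope for biological signals. The technical proofs are in the appendices.

## II. Nonparametric estimation of the interval distribution

We write $\tilde g(\omega)=\int g(t)e^{-i\omega t}dt$, $\mathcal Lg(z)=\int g(t)e^{-zt}dt$ and $\check g(t)=g(-t)$. We put $\langle\omega\rangle=1+|\omega|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. For a weight $w$, we put $\|G\|_w^2=\int w|G|^2$.

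### A. Assumptions

Fix $0<\ell<a<b$, $\alpha>1/2$, and positive numbers $\beta,A,B,\Delta,\omega_0,\sigma_0$. These constants and $\sigma\ge\sigma_0$ are known.

**(H-1)** The real function $s$ is supported in $[0,\ell]$, and the probability density $f$ is supported in $[a,b]$.

**(H-2)** For all real $\omega$ and $x$,
$$
|\tilde s(\omega)|\le A\langle\omega\rangle^{-\alpha},\qquad \int_x^{x+\Delta}\langle\omega\rangle^{2\alpha}|\tilde s(\omega)|^2d\omega\ge A^{-1}.
$$

**(H-3)** $\int\langle\omega\rangle^{2\beta}|\tilde f(\omega)|^2d\omega\le B^2$.

**(H-4)** The function $v:\mathbb R\to\mathbb R$ satisfies $|v|\le A\sigma$, and the distribution $\tilde v$ is supported in $[-\omega_0,\omega_0]$.

Let $\mathcal S$, $\mathcal F$ and $\mathcal V$ be the resulting classes of pulses, densities and interferences. We assume that they are nonempty. The lower bound in (H-2) is an averaged one, so $\tilde s$ may have infinitely many zeros. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the fixed constants above, never on $T$ or $\sigma$.

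### B. Computation of the estimator

We first recall the second-order structure of $X$, for a general interval law $F$ on $[a,\infty)$ with mean $1/\lambda$ and Fourier transform $\phi$. Put
$$
U=\sum_{n\ge1}F^{*n},\qquad \rho=\delta_0+U+\check U,\qquad r(t)=\lambda\int s(x)s(x+t)dx .
$$
Campbell's formula [8] gives $\mathbb E X(0)X(t)=(r*\rho)(t)$. The Fourier transform of $r$ is $R=\lambda|\tilde s|^2$. The Fourier transform of $\rho$ is a nonnegative measure $\mu$, whose density on $\{\phi\ne1\}$ is
$$
H=\frac{1-|\phi|^2}{|1-\phi|^2}=1+2\,\mathrm{Re}\,\frac{\phi}{1-\phi}. \tag{3}
$$
To see this, weight $F^{*n}$ by $z^n$, which gives the transform $(1-z^2|\phi|^2)/|1-z\phi|^2\ge0$, and let $z\uparrow1$. When $F$ has a density $f$, we write $u$ for the density of $U$ and $S_{s,f}=RH$ for the power spectrum.

Fix a real taper $h\in C_c^\infty(0,1)$ with $\|h\|_2=1$. Fix also a filter $\psi$ such that $\tilde\psi$ is real, even, smooth, compactly supported, and equal to $1$ near $[-\omega_0,\omega_0]$. Divide the recording into $N=\lfloor T/L\rfloor$ blocks, without regard to where the pulses are. The block length $L$ is a constant, specified in Proposition III.1. Define
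$$
e^0_{m,\omega}(t)=L^{-1/2}h(t/L-m)e^{-i\omega t},\qquad e_{m,\omega}=e^0_{m,\omega}-\psi*e^0_{m,\omega},
$$
$$
\hat S(\omega)=\frac1N\sum_{m=0}^{N-1}\Bigl(\Bigl|\int_0^Te_{m,\omega}\,dY\Bigr|^2-\sigma^2\|e_{m,\omega}\|_2^2\Bigr).
$$
This is Welch's averaged periodogram [13] after high-pass filtering. It estimates $\mathcal AS_{s,f}$, where
$$
\mathcal AS=K_L*(\Psi S),\qquad \Psi=(1-\tilde\psi)^2,\qquad K_L(\omega)=\frac{L}{2\pi}|\tilde h(L\omega)|^2 .
$$

For a bandwidth $\Omega\ge1$, define the weights
$$
\nu_0(\omega)=\langle\omega/\Omega\rangle^{-4\alpha-2},\qquad \nu(\omega)=\langle\omega\rangle^{4\alpha}\nu_0(\omega),
$$
and note that $\int\nu\le2\Omega^{4\alpha+1}$. The estimator $(\hat s,\hat f)$ is a point of $\mathcal S\times\mathcal F$ at which the cost function
$$
\|\hat S-\mathcal AS_{s,f}\|_\nu \tag{4}
$$
is within $\sigma^2T^{-1/2}$ of its infimum. Since $L^2(\nu)$ is separable, the search can be restricted to a fixed countable set, which makes the choice measurable.

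*Remark II.1.* The component $\hat s$ is only an auxiliary variable. The cost does not depend on the phase of $\tilde s$, so the pulse shape is never recovered.

## III. Theoretical aspects

### A. Heuristic argument and identifiability

Only the product $RH$ is visible in the power spectrum. However, a change in $R$ involves only lags shorter than the pulse, while a change in $\rho$ involves only lags of at least $a$. Without overlap, the two changes are orthogonal, and this separates the factors.

As for the rate, $H\approx1+2\,\mathrm{Re}\,\phi$ at high frequencies. The periodogram has an error of order $\sigma^2T^{-1/2}$, and dividing by $R$ amplifies it by $|\omega|^{2\alpha}$. This suggests a variance $\sigma^4\Omega^{4\alpha+1}/T$ and a squared bias $\Omega^{-2\beta}$, whose balance is (2).

The first theorem makes the separation precise. It does not use (H-1)–(H-4).

**Theorem III.1.** *(i) For $i=1,2$, let $s_i\in L^2$ be real, nonzero and supported in $[0,a]$. Let $F_i$ be a law on $[a,\infty)$ with finite mean which is not a point mass. If $\mathbb EX_1(0)X_1(t)=\mathbb EX_2(0)X_2(t)$ for all $t$, then $F_1=F_2$ and $|\tilde s_1|=|\tilde s_2|$.*

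*(ii) For every $\epsilon>0$, the conclusion $F_1=F_2$ can fail if the pulses are only supported in $[0,a+\epsilon]$, even when $X_1$ and $X_2$ also have the same mean.*

*Proof.* (i) The hypothesis says that $R_1\mu_1=R_2\mu_2$. Each $r_i$ is continuous and vanishes outside $(-a,a)$, and on that interval $\rho_j=\delta_0$. Hence
$$
\frac1{2\pi}\int R_i\,d\mu_j=(r_i*\rho_j)(0)=r_i(0)
$$
does not depend on $j$. On the set $\{R_1+R_2>0\}$, the hypothesis gives $\mu_1-\mu_2=\frac{R_2-R_1}{R_1+R_2}(\mu_1+\mu_2)$. Therefore
$$
0=\int(R_1-R_2)\,d(\mu_1-\mu_2)=-\int_{R_1+R_2>0}\frac{(R_1-R_2)^2}{R_1+R_2}\,d(\mu_1+\mu_2).
$$
Since $F_1$ is not a point mass, $|\phi_1|<1$ outside a countable set. By (3), $\mu_1$ dominates Lebesgue measure. Thus $R_1=R_2$, and $r_1=r_2=:r$.

Now $r*(U_1-U_2)$ vanishes on $(-\infty,0]$, its reflection vanishes on $[0,\infty)$, and their sum is zero. So $r*(U_1-U_2)=0$. Taking Laplace transforms gives $U_1=U_2$. Since $\mathcal LF=\mathcal LU/(1+\mathcal LU)$, we get $F_1=F_2$, and then $|\tilde s_1|=|\tilde s_2|$.

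(ii) Let $s_0\ne0$ be supported in $[0,\epsilon]$, and let $t_0$ be uniform on $[0,a)$. Place a point at $t_0+ka$ whenever $Z_k=1$, where $(Z_k)$ is a stationary binary sequence independent of $t_0$.

In the first model, $(Z_k)$ is the symmetric Markov chain that keeps its state with probability $3/4$, and $s_1=s_0-\frac12s_0(\cdot-a)$. In the second, the $Z_k$ are independent Bernoulli$(1/4)$ variables, and $s_2=s_0$. Both point processes are renewal processes, and an interval equals $a$ with probability $3/4$ and $1/4$ respectively.

In both models $X(t)=\sum_kc_ks_0(t-t_0-ka)$, with $c_k=Z_k-\frac12Z_{k-1}$ in the first and $c_k=Z_k$ in the second. In both, the $c_k$ are uncorrelated, with mean $1/4$ and variance $3/16$. ∎

### B. Properties of the cost function

The next result is a quantitative form of Theorem III.1(i). It tolerates the zeros of $\tilde s$, the loss of the low frequencies, and the use of short blocks.

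**Proposition III.1.** *There is a constant $L\ge1$ such that, for all $\Omega\ge1$ and all $(s_i,f_i)\in\mathcal S\times\mathcal F$, with $S_i=S_{s_i,f_i}$,*
$$
\|f_1-f_2\|_2\lesssim\|\mathcal A(S_1-S_2)\|_\nu+\Omega^{-\beta}.
$$
*Moreover, for every $\Phi\in C^\infty(\mathbb R)$ we have $|\int\Phi\,(f_1-f_2)|\le C_\Phi\|\mathcal A(S_1-S_2)\|_\nu$.*

*Proof.* See Appendix B. ∎

This value of $L$ is used from now on.

**Proposition III.2.** *Under (H-1)–(H-4), for $T\ge L$ and $\sigma\ge\sigma_0$,*
$$
\sup_\omega\mathbb E\bigl|\hat S(\omega)-\mathcal AS_{s,f}(\omega)\bigr|^2\lesssim\sigma^4/T .
$$

*Proof.* See Appendix C. ∎

### C. Convergence of the density estimator

**Theorem III.2.** *Under (H-1)–(H-4), for $T\ge L$, $\sigma\ge\sigma_0$ and $\Omega\ge1$,*
$$
\mathbb E\|\hat f-f\|_2^2\lesssim\frac{\sigma^4}{T}\Omega^{4\alpha+1}+\Omega^{-2\beta}.
$$
*With $\Omega=1$, we also have $\mathbb E|\int\Phi\,(\hat f-f)|^2\le C_\Phi\,\sigma^4/T$ for every $\Phi\in C^\infty(\mathbb R)$.*

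*Proof.* By the definition of the estimator,
$$
\|\mathcal A(S_{\hat s,\hat f}-S_{s,f})\|_\nu\le2\|\hat S-\mathcal AS_{s,f}\|_\nu+\sigma^2T^{-1/2}.
$$
By Proposition III.2, the second moment of the right-hand side is $\lesssim\sigma^4\Omega^{4\alpha+1}/T$. Both claims now follow from Proposition III.1. ∎

### D. Optimality

The likelihood of (1) does not factorize. We shall reveal a few marks lying between pulses, which cut the recording into independent pieces. The marks must be rare, or they would reveal too much about $f$. They must not be too rare, or the likelihood of a piece could not be controlled. One mark for about every $\sigma^2$ pulses meets both requirements.

Take $v=0$ and fix $s\in\mathcal S$. By stationarity, we may translate $s$ so that it is supported in $[-\ell/2,\ell/2]$.

*The densities.* Let $a'=\min(b,5a/4)$. Let $\gamma\in C^\infty(\mathbb R)$ be a density which is positive exactly on $(a/2,a'/2)$, and put $g=\gamma*\gamma$. Define
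$$
B_0=2\Bigl(\int\langle\omega\rangle^{2\beta}|\tilde g|^2\Bigr)^{1/2},
$$
which depends only on $a,b,\beta$. Let $\kappa=\kappa_0\sigma^{-2}$, where the constant $\kappa_0$ is chosen in Appendix D. Put
$$
c_\kappa=\int e^{\kappa x}\gamma(x)dx,\qquad \bar\gamma=\frac{e^{\kappa x}\gamma}{c_\kappa},\qquad \bar g=\bar\gamma*\bar\gamma=\frac{e^{\kappa x}g}{c_\kappa^2},\qquad p=c_\kappa^2-1,\qquad q=\frac p{c_\kappa^2}.
$$
Since $\kappa\lesssim1$, we have $q\le p\lesssim\sigma^{-2}$.

Fix a compact interval $I\subset(a,a')$ and a real nonzero $\varphi\in C_c^\infty(0,|I|)$. For an integer $\Omega\ge1$, divide $I$ into $\Omega$ equal parts with left endpoints $x_j$. With $n_0=\lceil2\alpha\rceil$ and $\varepsilon>0$, set
$$
d_j=\varepsilon\,\Omega^{-\beta-n_0-1}\,\partial^{n_0}(\partial-\kappa)\bigl[\varphi(\Omega(\cdot-x_j))\bigr].
$$
These functions have disjoint supports, and
$$
\int d_j=\int e^{-\kappa x}d_j=0,\qquad \|d_j\|_\infty\lesssim\varepsilon,\qquad \|d_j\|_2^2\asymp\varepsilon^2\Omega^{-2\beta-1}.
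$$
For $\theta\in\{0,1\}^\Omega$, define
$$
\bar f_\theta=\bar g+\sum_j\theta_jd_j,\qquad f_\theta=g+e^{-\kappa x}\sum_j\theta_jd_j=q\,g+e^{-\kappa x}\bar f_\theta. \tag{5}
$$
For each integer $k\ge0$, the Sobolev norm of order $k$ of $f_\theta-g$ is at most $C_k\varepsilon\Omega^{k-\beta}$. By interpolation, its norm of order $\beta$ is $\lesssim\varepsilon$. So for small $\varepsilon$, both functions in (5) are probability densities, $\bar g/2\le\bar f_\theta\le2\bar g$, and $f_\theta\in\mathcal F$ whenever $B\ge B_0$.

*The marks.* By (5), each interval can be declared *cut*, with sub-density $qg$, or *plain*, with sub-density $e^{-\kappa x}\bar f_\theta$. A cut interval is the sum of two independent lengths with density $\gamma$, and we put a mark where they meet. No mark falls inside a pulse, because $a>\ell$.

A *piece* is the stretch between two consecutive marks. Its number $n\ge1$ of pulses is geometric with parameter $q$, and its length $\Lambda$ lies in $[na,na']$. Measure the pulse positions $t_1<\dots<t_n$ from the left mark. Then $(n,t_1,\dots,t_n,\Lambda)$ has density
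$$
p\,e^{-\kappa\Lambda}\,\bar\gamma(t_1)\prod_{i=2}^n\bar f_\theta(t_i-t_{i-1})\;\bar\gamma(\Lambda-t_n). \tag{6}
$$

*The channels.* With a smooth partition of unity, write $s=s^{(1)}+s^{(2)}+s^{(3)}$, where each term is supported in an interval of length $a/2$. The Fourier transform of each term is still $O(\langle\omega\rangle^{-\alpha})$. Put $\mathbf s=\sqrt3\,\sigma^{-1}(s^{(1)},s^{(2)},s^{(3)})$. We replace $Y$ by
$$
d\mathbf Y=\sum_j\mathbf s(t-\tau_j)\,dt+d\mathbf W,
$$
where $\mathbf W$ is a standard Brownian motion in $\mathbb R^3$. This loses no information, since $\sigma/\sqrt3$ times the sum of the coordinates of $\mathbf Y$ has the law of $Y$.

Let $\Pi_\theta$ be the joint law of the length of a piece and of the increments of $\mathbf Y$ on it.

**Proposition III.3.** *There is a choice of $\kappa_0$ such that, for all sufficiently small $\varepsilon$ and all $\theta,\theta'$ differing in one coordinate,*
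$$
\chi^2(\Pi_{\theta'}\|\Pi_\theta)\lesssim\varepsilon^2\sigma^{-2}\,\Omega^{-2\beta-4\alpha-1}.
$$

*Proof.* See Appendix D. ∎

We can now prove the main result.

**Theorem III.3.** *Assume that $B\ge B_0$. For all $T>0$ and $\sigma\ge\sigma_0$,*
$$
\inf_{\hat f}\ \sup_{(s,f,v)\in\mathcal S\times\mathcal F\times\mathcal V}\mathbb E\|\hat f-f\|_2^2\ \asymp\ \min\Bigl\{1,\ (\sigma^4/T)^{\frac{2\beta}{2\beta+4\alpha+1}}\Bigr\},
$$
*where the infimum is over all estimators. The same order holds when $v=0$ and $s$ is any fixed, known element of $\mathcal S$.*

*Proof.* Take $\Omega=\lceil(T/\sigma^4)^{1/(2\beta+4\alpha+1)}\rceil$, so that $\Omega^{-2\beta}\asymp\Theta(T,\sigma)$. If $T\ge\max(L,\sigma^4)$, the upper bound is Theorem III.2. Otherwise $\Theta\asymp1$, and the upper bound holds because $\mathcal F$ is bounded in $L^2$.

For the lower bound, let $\theta,\theta'$ differ in one coordinate, and write $\chi^2$ for the divergence in Proposition III.3. In the stationary process, the piece containing the origin has the length-biased law $\Lambda\,\Pi_\theta/\mathbb E_\theta\Lambda$, and the origin is uniform within it. The following pieces are independent with law $\Pi_\theta$.

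The total variation distance between the two length-biased laws is at most
$$
\frac{\int\Lambda\,|d\Pi_{\theta'}-d\Pi_\theta|}{\mathbb E_\theta\Lambda}\le\frac{(\chi^2\,\mathbb E_\theta\Lambda^2)^{1/2}}{\mathbb E_\theta\Lambda}\le2\sqrt{\chi^2}.
$$
The last step uses $na\le\Lambda\le5na/4$ and $\mathbb En^2\le2(\mathbb En)^2$.

Let $M=\lceil8qT/a\rceil$. If the next $M$ pieces have total length less than $T$, then there are at least $M$ successes in $\lfloor T/a\rfloor$ Bernoulli$(q)$ trials. By Markov's inequality this has probability at most $1/8$. Outside this event, the recording is determined by these $M+1$ pieces and the uniform variable. By Pinsker's inequality, the total variation distance between the two laws of the recording is therefore at most
$$
\tfrac14+2\sqrt{\chi^2}+\sqrt{M\chi^2/2}.
$$
Proposition III.3 gives
$$
M\chi^2\lesssim\varepsilon^2(\sigma^{-2}+T\sigma^{-4})\,\Omega^{-2\beta-4\alpha-1}\lesssim\varepsilon^2 .
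$$
So the distance is at most $1/2$ when $\varepsilon$ is a small constant.

Finally, $\|f_\theta-f_{\theta''}\|_2^2\gtrsim\varepsilon^2\Omega^{-2\beta-1}\sum_j|\theta_j-\theta_j''|$ for all $\theta,\theta''$. Assouad's lemma [14, Theorem 2.12] shows that the maximal risk of any estimator is $\gtrsim\Omega^{-2\beta}$. ∎

## IV. Applications

### A. Admissible pulses

Let $s$ be piecewise smooth. Suppose that $s^{(\alpha-1)}$ is its first derivative with jumps, for an integer $\alpha\ge1$, and that these jumps are $c_j$ at times $t_j$. Integration by parts gives
$$
(i\omega)^\alpha\tilde s(\omega)=\sum_jc_je^{-i\omega t_j}+O(|\omega|^{-1}).
$$
The mean square of this sum over any long interval is close to $\sum_jc_j^2$, and the zeros of $\tilde s$ are isolated. Hence (H-2) holds for suitable $A$ and $\Delta$. This covers rectangular pulses ($\alpha=1$), continuous piecewise linear models of a heart cycle ($\alpha=2$), and such pulses with zero area.

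### B. ECG perturbations

Baseline wander and power-line interference are examined experimentally in [1]. Assumption (H-4) covers both when they are band-limited, with no knowledge of their frequencies or phases beyond the bound $\omega_0$. By Theorem III.3 they change only the constant in the risk, even when they are much larger than the pulse. By Theorem III.2, the mean and the variance of the intervals are still estimated with an error of order $\sigma^2/\sqrt T$.

### C. Discussion

Ordinary deconvolution by $s$ would give $2\alpha$ in the exponent of (2), where we find $4\alpha$. The reason is that an interval has two ends, and each is seen only through a pulse. Inequality (15) below shows that this double loss affects every order of the likelihood expansion.

The results have some limits. The intervals are independent, the estimator uses the constants of the model, and the regime $\sigma\to0$ is not covered. The cost (4) is nonconvex, and we make no claim about the complexity of minimizing it. The example in Theorem III.1(ii) uses unbounded lattice laws, so it does not settle the case of overlapping pulses with $f\in\mathcal F$.

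## V. Conclusion

For non-overlapping pulses with polynomial Fourier decay, a smooth and compactly supported interval density can be estimated without locating a pulse or knowing its shape. At noise levels bounded away from zero, an averaged periodogram attains the minimax rate (2). Adaptation to $\alpha$ and $\beta$, and the case of dependent intervals, remain open.

## Appendix A. Bounds for renewal processes

**Lemma A.1.** *Let $f$ be a density on $[a,b]$ with $\|f\|_2\lesssim1$. Then:*

*(i) $|1-\mathcal Lf(z)|\gtrsim\min(1,|z|)$ for $\mathrm{Re}\,z\ge0$.*

*(ii) $H=P/D$, where $P$ and $D$ are entire of exponential type at most $b$, and $P\asymp D\asymp1$ on $\mathbb R$.*

*(iii) $H-1$ is the Fourier transform of $u(|t|)-\lambda\in L^2$. Moreover $\int_t^\infty|u-\lambda|\lesssim\langle t\rangle^{-4}$ for $t\ge0$, and $|H-1|\lesssim|\phi|$ for $|\omega|\ge1$.*

*(iv) If $G_1$ and $G_2$ are functions of the points in $(-\infty,0]$ and in $(t,\infty)$ respectively, with $t\ge0$, then $|\mathrm{Cov}(G_1,G_2)|\lesssim\langle t\rangle^{-2}\|G_1\|_{L^2}\|G_2\|_{L^2}$.*

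*Proof.* We have $1-|\phi(\omega)|^2=\int(1-\cos\omega x)(f*\check f)(x)dx$, and $f*\check f\le\|f\|_2^2$. The set of $|x|\le b$ on which $1-\cos\omega x\le\epsilon\min(1,\omega^2)$ has measure $\lesssim\sqrt\epsilon$. Taking $\epsilon$ small gives the lower bound in
$$
1-|\phi(\omega)|^2\asymp\min(1,\omega^2), \tag{7}
$$
and the upper bound is immediate.

(i) If $|z|\le a/b^2$, then $|1-\mathcal Lf(z)|\ge a|z|-b^2|z|^2/2\ge a|z|/2$. Otherwise write $z=\eta+i\omega$. For $0\le c\le1$ we have $1-c\cos x\ge\max\{1-c,(1-\cos x)/2\}$. Thus, by (7),
$$
\mathrm{Re}\,(1-\mathcal Lf(z))\ge\max\{1-e^{-\eta a},(1-|\phi(\omega)|)/2\}\gtrsim1 .
$$

(ii) Take
$$
P=(1-\phi(\omega)\phi(-\omega))(1+\omega^{-2}),\qquad D=(1-\phi(\omega))(1-\phi(-\omega))(1+\omega^{-2}).
$$
The singularities at zero are removable. The bounds follow from (7), from (i), and from $|1-\phi|\le\min(2,b|\omega|)$.

(iii) By (ii) and Bernstein's inequality, each derivative of $H$ is bounded. Each derivative of $\phi$ is bounded in $L^2\cap L^\infty$. Using (3) and (i) on $|\omega|\ge1$, we get $|H-1|\lesssim|\phi|$ there, and $\|(H-1)^{(k)}\|_2\lesssim1$ for $k\le5$.

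Since $\phi=1$ only at zero, $\mu=H\,d\omega+c\,\delta_0$ for some $c$. So $H-1$ is the transform of $u(|t|)-c/2\pi$, and $c/2\pi=\lambda$ by the elementary renewal theorem. Hence $\int_0^\infty\langle t\rangle^{10}(u-\lambda)^2\lesssim1$, and the Cauchy–Schwarz inequality gives the tail bound.

(iv) We may assume that $t>2b$. Condition on the process up to its first positive point $x\le b$. The first point after $t$ then has density $y\mapsto\int_{t-b}^tu(x'-x)f(y-x')dx'$ on $(t,\infty)$. Its unconditional density is the same expression with $\lambda$ in place of $u$. By (iii), the two are within $O(t^{-4})$ in $L^1$. By the renewal property, the uniform mixing coefficient at distance $t$ is $O(t^{-4})$. Ibragimov's inequality [15] bounds the covariance by $2\|G_1\|_{L^2}\|G_2\|_{L^2}$ times the square root of this coefficient. ∎

## Appendix B. Proof of Proposition III.1

Write $\delta S=S_1-S_2$, and similarly $\delta R$, $\delta H$, $\delta u$ and $\delta\lambda$. The implied constants in this appendix do not depend on $L$ or $\Omega$.

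*Step 1: two weighted inequalities.* Call a set $E$ *thick* if $|E\cap[x,x+c_1]|\ge c_2$ for all $x$, with fixed $c_1,c_2>0$. The Logvinenko–Sereda theorem [16] states that $\|G\|_2\le C\|G\|_{L^2(E)}$ for every $G\in L^2$ whose Fourier transform is supported in $[-c_3,c_3]$. The constant $C$ depends only on $c_1,c_2,c_3$.

Fix a Schwartz probability density $\varrho$ whose Fourier transform is supported in $[-(a-\ell)/2,(a-\ell)/2]$. Let $w$ be a product of fixed powers of $\langle\omega\rangle$ and $\langle\omega/\Omega\rangle$. Then $w(\omega+\xi)\le\langle\xi\rangle^Cw(\omega)$, uniformly in $\Omega\ge1$. Consequently $w*\varrho\asymp w$ and $|(w*\varrho)'|\lesssim w$.

Let $G$ be $\delta H$ or $\delta S$, and let $w$ be $\nu_0$ or $\nu$. By Lemma A.1(ii), $GD_1D_2$ is bounded on $\mathbb R$ and entire of type at most $2b+\ell$. So $GD_1D_2\,(\sqrt w*\varrho)$ is in $L^2$, and its Fourier transform is supported in a fixed interval. Apply the Logvinenko–Sereda theorem and Bernstein's $L^2$ inequality to it. Since $D_i\asymp1$ and $|D_i'|\lesssim1$, we obtain
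$$
\|G\|_w^2\lesssim\int_Ew\,G^2\quad\text{for thick }E,\qquad\qquad\|G'\|_w\lesssim\|G\|_w. \tag{8}
$$

*Step 2: removing $\mathcal A$.* The set $\{\Psi=1\}$ is thick, so $\|\Psi\,\delta S\|_\nu\gtrsim\|\delta S\|_\nu$. For any smooth $G$ we have $\|G(\cdot-\xi)-G\|_\nu\le|\xi|\langle\xi\rangle^C\|G'\|_\nu$. Since $K_L$ is a Schwartz probability density on the scale $1/L$, (8) gives
$$
\|\mathcal A\,\delta S-\Psi\,\delta S\|_\nu\lesssim L^{-1}\|(\Psi\,\delta S)'\|_\nu\lesssim L^{-1}\|\delta S\|_\nu .
$$
For a sufficiently large constant $L$, it follows that
$$
\|\delta S\|_\nu\lesssim\|\mathcal A\,\delta S\|_\nu. \tag{9}
$$

*Step 3: eliminating the pulse.* Put
$$
w_*=\omega^2\,\bigl[(\langle\cdot\rangle^{2\alpha-2}\nu_0)*\varrho\bigr]\asymp\min(1,\omega^2)\,\langle\omega\rangle^{2\alpha}\nu_0 .
$$
The function $w_*\,\delta R$ is in $L^2$. Its inverse Fourier transform is supported in $(-a,a)$, and has integral zero because $w_*(0)=0$. By Lemma A.1(iii), the inverse transform of $\delta H$ is constant on $(-a,a)$. Parseval's identity gives
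$$
\int w_*\,\delta R\,\delta H=0.
$$
Now multiply the identity $\delta S=R_1\delta H+H_2\,\delta R$ by $w_*\,\delta H/H_2$ and integrate. Since $H_2\asymp1$ and $w_*\lesssim\sqrt{\nu\nu_0}$,
$$
\int\frac{w_*R_1}{H_2}(\delta H)^2=\int\frac{w_*}{H_2}\,\delta S\,\delta H\lesssim\|\delta S\|_\nu\|\delta H\|_{\nu_0}.
$$

By (H-2), the set on which $\langle\omega\rangle^{2\alpha}|\tilde s_1|^2\ge1/(2A\Delta)$ has measure at least $1/(2A^3)$ in each interval of length $\Delta$. Its part $E$ outside $[-1,1]$ is therefore thick. On $E$ we have $w_*R_1/H_2\gtrsim\nu_0$. By (8) and (9),
$$
\|\delta H\|_{\nu_0}\lesssim\|\mathcal A\,\delta S\|_\nu. \tag{10}
$$

*Step 4: recovering the density.* By Lemma A.1(iii) and (H-3),
$$
\|\delta H\|_2\lesssim\|\delta H\|_{\nu_0}+\Omega^{-\beta},\qquad \|\delta H\|_2^2=4\pi\int_0^\infty(\delta u-\delta\lambda)^2 .
$$
Since $\delta u=0$ on $(0,a)$, we get $|\delta\lambda|\lesssim\|\delta H\|_2$, and hence $\|\delta u\|_{L^2[0,b]}\lesssim\|\delta H\|_2$. Laplace transforms show that
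$$
f_1-f_2=(\delta_0-f_1)*(\delta_0-f_2)*\delta u. \tag{11}
$$
So $\|f_1-f_2\|_2\le4\|\delta u\|_{L^2[0,b]}$. With (10), this proves the first claim.

For the second claim, we may take $\Phi$ compactly supported. By (11), $\int\Phi\,(f_1-f_2)=\int\Phi_1\,\delta u$, where $\Phi_1=\Phi*(\delta_0-\check f_1)*(\delta_0-\check f_2)$. Since $\delta u$ vanishes on $(-\infty,a)$, we can modify $\Phi_1$ there so that it is supported in $(0,\infty)$ and has integral zero. Its support and derivatives remain bounded in terms of $\Phi$. Then
$$
\Bigl|\int\Phi_1\,\delta u\Bigr|=\Bigl|\int\Phi_1(t)\bigl(\delta u(|t|)-\delta\lambda\bigr)dt\Bigr|\le\int|\tilde\Phi_1|\,|\delta H|\le C_\Phi\|\delta H\|_{\nu_0},
$$
and (10) completes the proof. ∎

## Appendix C. Proof of Proposition III.2

Extend $Y$ to the whole line and fix $\omega$. Uniformly in $\omega$, we have $|e_{m,\omega}(t)|\lesssim\langle t-mL\rangle^{-4}$. The integral of $|X+v|$ over any unit interval is $\lesssim\sigma$. Hence, for any Borel set $O$ at distance at least $x\ge0$ from $mL$,
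$$
\Bigl\|\int_Oe_{m,\omega}\,dY\Bigr\|_{L^4}\lesssim\sigma\langle x\rangle^{-3}. \tag{12}
$$

Let $J_m=\int_{\mathbb R}e_{m,\omega}\,dY$. By (12), replacing the integrals in $\hat S(\omega)$ by the $J_m$ changes it by $O(\sigma^2/N)$ in $L^2$.

We have $|\tilde e_{m,\omega}(\xi)|^2=2\pi\Psi(\xi)K_L(\omega+\xi)$, which vanishes near $[-\omega_0,\omega_0]$. So neither $v$ nor the atom of $\mu$ at zero contributes to $\mathbb E|J_m|^2$, and
$$
\mathbb E|J_m|^2-\sigma^2\|e_{m,\omega}\|_2^2=\mathcal AS_{s,f}(\omega).
$$

It remains to bound the variance. By (12), $\mathrm{Var}\,|J_m|^2\lesssim\sigma^4$. For $d=|m-m'|\ge1$, restrict the integrals $J_m$ and $J_{m'}$ to distance $dL/3$ from $mL$ and $m'L$ respectively. By (12), this changes the covariance of their squared moduli by $O(\sigma^4d^{-3})$.

The restricted integrals are independent given the points. The conditional means of their squared moduli depend only on the points in two intervals at distance at least $dL/3-\ell$. Lemma A.1(iv) therefore gives
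$$
|\mathrm{Cov}(|J_m|^2,|J_{m'}|^2)|\lesssim\sigma^4d^{-2}.
$$
The variance of the average is thus $\lesssim\sigma^4/N\lesssim\sigma^4/T$. ∎

## Appendix D. Proof of Proposition III.3

Let $u_\theta=\sum_{n\ge1}\bar f_\theta^{*n}$ and $V_\theta=\delta_0+u_\theta$. The measure $V_\theta$ gives mass at most $1$ to any interval shorter than $a$. Put $\eta=\kappa/4$.

*Step 1: choice of $\kappa_0$.* Let $Q$ be the law of three-dimensional white noise on $\mathbb R$, and write $\mathcal E(\mathbf h)=\exp(\int\mathbf h\cdot d\mathbf W-\|\mathbf h\|_2^2/2)$. Under $Q$, the field
$$
\xi(t)=\mathcal E\bigl(\sqrt3\,\mathbf s(\cdot-t)\bigr)-1
$$
is centered and stationary. Its covariance is
$$
\Gamma(t)=\exp\Bigl(3\int\mathbf s(x)\cdot\mathbf s(x+t)dx\Bigr)-1,
$$
which vanishes for $|t|\ge a/2$.

The Fourier transform of the exponent lies between $0$ and $C\sigma^{-2}\langle\omega\rangle^{-2\alpha}$. Since $2\alpha>1$, we have $\langle\cdot\rangle^{-2\alpha}*\langle\cdot\rangle^{-2\alpha}\lesssim\langle\cdot\rangle^{-2\alpha}$. Summing the exponential series and using $\sigma\ge\sigma_0$, we find a constant $C_1$, independent of $\kappa_0$, such that
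$$
0\le\tilde\Gamma(\omega)\le C_1\sigma^{-2}\langle\omega\rangle^{-2\alpha},\qquad\|\mathbf s\|_2^2\le C_1\sigma^{-2}.
$$
We choose $\kappa_0=C_1\max\{3/a,\ 16\|g\|_\infty^2\}$. From here on, implied constants may depend on $\kappa_0$, but not on $\varepsilon$.

*Step 2: the denominator.* Extend the observation of a piece to the whole line by independent noise. By (6), $\Pi_\theta$ has density $pe^{-\kappa\Lambda}Z_\theta(\Lambda)$ with respect to $d\Lambda\otimes Q$, where
$$
Z_\theta(\Lambda)=\sum_{n\ge1}\int\bar\gamma(t_1)\prod_{i=2}^n\bar f_\theta(t_i-t_{i-1})\,\bar\gamma(\Lambda-t_n)\;\mathcal E\Bigl(\sum_{i=1}^n\mathbf s(\cdot-t_i)\Bigr)dt.
$$
Put $z_\theta=\mathbb E_QZ_\theta=\bar g*V_\theta$. The difference $Z_{\theta'}-Z_\theta$ vanishes unless $\Lambda$ belongs to
$$
\mathcal D=\bigcup_{n\ge1}\bigl(I+[na,na']\bigr).
$$

We claim that $z_\theta\gtrsim1$ on $\mathcal D$. Lemma A.1(iii), applied to $\bar f_\theta$, gives $z_\theta(\Lambda)\ge1/(2b)$ for $\Lambda$ larger than a constant $\Lambda_0$. For smaller $\Lambda$, use
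$$
z_\theta\ge\sum_{n\le\Lambda_0/a}2^{-n}\bar g^{*(n+1)}\gtrsim\sum_{n\le\Lambda_0/a}g^{*(n+1)} .
$$
The last function is continuous and positive on the compact set $\mathcal D\cap[0,\Lambda_0]$, because $I\subset(a,a')$. This proves the claim.

The ratio $Z_\theta/z_\theta$ is an average of variables $\mathcal E(\mathbf h)$ with $\|\mathbf h\|_2^2\le\Lambda\|\mathbf s\|_2^2/a\le\kappa\Lambda/3$. Since $\mathbb E_Q\mathcal E(\mathbf h)^{-2}=e^{3\|\mathbf h\|_2^2}$, Jensen's inequality gives $\mathbb E_QZ_\theta^{-2}\lesssim e^{\kappa\Lambda}$ on $\mathcal D$. By the Cauchy–Schwarz inequality,
$$
\chi^2=p\int e^{-\kappa\Lambda}\,\mathbb E_Q\frac{(Z_{\theta'}-Z_\theta)^2}{Z_\theta}\,d\Lambda\lesssim\sigma^{-2}\int e^{-2\eta\Lambda}\|Z_{\theta'}-Z_\theta\|_{L^4(Q)}^2d\Lambda .
$$

Nelson's hypercontractivity theorem [17, Chapter 5] states that the Ornstein–Uhlenbeck operator sending $\mathcal E(\mathbf h)$ to $\mathcal E(\mathbf h/\sqrt3)$ is a contraction from $L^2(Q)$ to $L^4(Q)$. Let $Z_\theta^*$ be defined like $Z_\theta$, with $\sqrt3\,\mathbf s$ in place of $\mathbf s$. Then
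$$
\chi^2\lesssim\sigma^{-2}\int e^{-2\eta\Lambda}\|Z^*_{\theta'}-Z^*_\theta\|_{L^2(Q)}^2d\Lambda. \tag{13}
$$

*Step 3: an orthogonal expansion.* The pulses have disjoint supports, so the exponential in $Z_\theta^*$ equals $\prod_i(1+\xi(t_i))$. Expand this product and sum over the pulses at which the term $1$ is chosen. With $y_\theta=\bar\gamma*V_\theta$, we obtain the finite sum
$$
Z_\theta^*(\Lambda)=\sum_{k\ge0}\int G_{\theta,k}(t,\Lambda)\prod_{i=1}^k\xi(t_i)\,dt,
$$
where $G_{\theta,0}=z_\theta$ and, for $k\ge1$,
$$
G_{\theta,k}(t,\Lambda)=y_\theta(t_1)\prod_{i=2}^ku_\theta(t_i-t_{i-1})\;y_\theta(\Lambda-t_k).
$$

Consider two increasing tuples $(t_i)_{i\le k}$ and $(t_j')_{j\le k'}$, each with gaps of at least $a$. Join two points when their distance is less than $a/2$. Each point then has at most one partner. Different components of this graph use disjoint parts of the noise in every channel, so they are independent. Since $\xi$ is centered and a complete matching must preserve the order,
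$$
\mathbb E_Q\prod_i\xi(t_i)\prod_j\xi(t_j')=\mathbf 1_{k=k'}\prod_{i=1}^k\Gamma(t_i-t_i').
$$
The integral in (13) therefore equals $\sum_k\mathcal N_k(G_{\theta',k}-G_{\theta,k})^2$, where $\mathcal N_k$ is the seminorm defined by
$$
\mathcal N_k(G)^2=\int e^{-2\eta\Lambda}G(t,\Lambda)G(t',\Lambda)\prod_{i=1}^k\Gamma(t_i-t_i')\,dt\,dt'\,d\Lambda .
$$
Suppose that $G=\prod_{i=0}^kg_i(t_{i+1}-t_i)$, with $t_0=0$ and $t_{k+1}=\Lambda$. The factor $e^{-\eta\Lambda}$ splits over the gaps, and Plancherel's theorem gives
$$
\mathcal N_k(G)^2=\int_{\mathbb R^{k+1}}\prod_{i=0}^k|\mathcal Lg_i(\eta+\mathrm i\zeta_i)|^2\prod_{j=1}^k\tilde\Gamma(\zeta_{j-1}-\zeta_j)\,\frac{d\zeta}{(2\pi)^{k+1}}. \tag{14}
$$

*Step 4: summing the expansion.* Define
$$
\|y\|_{(m)}^2=\frac1{2\pi}\int\langle\omega\rangle^{2m}|\mathcal Ly(\eta+i\omega)|^2d\omega,\qquad \Xi=\|u_{\theta'}-u_\theta\|_{(-2\alpha)}.
$$
We need three bounds.

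First, $u_\theta=\bar f_\theta*V_\theta$ vanishes below $a$. It is at most $2\|\bar g\|_\infty\le2e^{\kappa(a'-a)}\|g\|_\infty\le2e^{\eta a}\|g\|_\infty$. By the choice of $\kappa_0$,
$$
C_1\sigma^{-2}\|u_\theta\|_{(0)}^2\le\frac{2C_1\|g\|_\infty^2}{\sigma^2\eta}\le\frac12 .
$$

Second, $y_\theta$ is smooth and supported in $[0,\infty)$, and each of its derivatives is uniformly bounded. Hence $\sigma^{-2}\|y_\theta\|_{(\alpha)}^2\lesssim1/(\sigma^2\eta)\lesssim1$.

Third, $y_{\theta'}-y_\theta$ and $z_{\theta'}-z_\theta$ are convolutions of $u_{\theta'}-u_\theta$ with the smooth functions $\bar\gamma$ and $\bar g$. So both have $\|\cdot\|_{(0)}$ norm $\lesssim\Xi$. This settles the term $k=0$.

For $k\ge1$, telescope $G_{\theta',k}-G_{\theta,k}$ into $k+1$ products. In each product, one factor, of index $i\in\{0,\dots,k\}$, is a difference.

If $i=0$ or $i=k$, use $\tilde\Gamma\le C_1\sigma^{-2}$ in (14). If $0<i<k$, connect $\zeta_i$ to both ends of the chain:
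$$
\langle\zeta_i\rangle^2\le\langle\zeta_0\rangle\langle\zeta_k\rangle\prod_{j=1}^k\langle\zeta_{j-1}-\zeta_j\rangle .
$$
This yields
$$
\prod_{j=1}^k\tilde\Gamma(\zeta_{j-1}-\zeta_j)\le(C_1\sigma^{-2})^k\,\langle\zeta_0\rangle^{2\alpha}\langle\zeta_k\rangle^{2\alpha}\langle\zeta_i\rangle^{-4\alpha}. \tag{15}
$$

In both cases, the resulting bound on (14) factorizes. The difference contributes $O(\Xi^2)$. Each of the other $k$ factors absorbs one power of $C_1\sigma^{-2}$. At most two of them are of type $y$ and contribute $O(1)$ each, and the rest contribute at most $1/2$ each. So every product satisfies $\mathcal N_k^2\lesssim2^{-k}\Xi^2$, and (13) gives
$$
\chi^2\lesssim\sigma^{-2}\,\Xi^2\sum_{k\ge0}(k+1)^22^{-k}\lesssim\sigma^{-2}\,\Xi^2. \tag{16}
$$

*Step 5: the size of $\Xi$.* Let $j$ be the coordinate in which $\theta$ and $\theta'$ differ. For $z=\eta+i\omega$,
$$
\mathcal L(u_{\theta'}-u_\theta)(z)=\frac{\pm\,\mathcal Ld_j(z)}{(1-\mathcal L\bar f_\theta(z))(1-\mathcal L\bar f_{\theta'}(z))}.
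$$
Since $|z-\kappa|\le3|z|$ and $\varphi$ is smooth,
$$
|\mathcal Ld_j(z)|\lesssim\varepsilon\,\Omega^{-\beta-1}(|z|/\Omega)^{n_0+1}\langle\omega/\Omega\rangle^{-n_0-2}.
$$
By Lemma A.1(i), the modulus of the denominator is $\gtrsim\min(1,|z|)^2$. We also have $|z|\lesssim\langle\omega\rangle\le\Omega\langle\omega/\Omega\rangle$ and $n_0+1\ge\max(2,2\alpha)$. Therefore
$$
|\mathcal L(u_{\theta'}-u_\theta)(z)|\lesssim\varepsilon\,\Omega^{-\beta-1-2\alpha}\,\langle\omega\rangle^{2\alpha}\langle\omega/\Omega\rangle^{-1}.
$$
Integration gives $\Xi^2\lesssim\varepsilon^2\Omega^{-2\beta-4\alpha-1}$. With (16), this proves the proposition. ∎
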